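# A Short Proof of the Quasi-banded Structure of the Dual Hessian for Strongly Convex Distributed MPC with Non-delayed Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract** Klintberg and Gros showed that the barrier-relaxed dual Hessian of a strongly convex distributed MPC problem with non-delayed couplings decays exponentially away from its diagonal. We give a short, self-contained proof under the same hypotheses: bounded data, and local constraints that are strictly feasible and have independent equations. The proof rests on one matrix identity, and uses neither polynomial approximation nor a series expansion. The decay factor per time step is $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ instead of $q^{1/3}$, where $\kappa$ is the largest condition number of the local Schur complements. The original bound follows, constants included, for all blocks at least two steps from the diagonal. For adjacent blocks, we show that its constant can fail, and we give a valid one. The estimates for the banded quasi-Newton method follow as consequences.

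**Keywords** Distributed MPC · Dual decomposition · Exponential decay · Block tridiagonal matrices

## 1 Introduction

Model Predictive Control (MPC) of a network of systems leads to large optimization problems, which can be split by relaxing the constraints that couple the subsystems. In [10], it was shown that a barrier on the local inequalities makes the resulting dual function well suited to Newton's method. The dual Hessian is dense, however, and expensive to factorize.

In [7], Klintberg and Gros proved that this Hessian is close to a banded matrix when the couplings are non-delayed; see also their related article [8]. Their proof imports a decay theorem for inverses of band matrices, converts it from entries to blocks, and carries it through two further matrix products. The imported theorem contains the main difficulty.

That theorem was proved in [4] by best polynomial approximation of $1/x$, and polynomials remain the standard tool. In [2], they are applied to spectral projectors, whereas in [12], Chebyshev polynomials give bounds for pseudoinverses and saddle point systems. In [11], a more elementary argument based on a Neumann series is used. For a positive definite block tridiagonal matrix with condition number $\kappa$, such a series gives the factor $(\kappa-1)/(\kappa+1)$ per block. For large $\kappa$, this is too slow to recover the result of [7].

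Another approach, due to Combes and Thomas [3], is to conjugate the matrix with an exponential weight and bound the norm of the conjugated inverse. In [1], [6], the method is sharpened by treating the symmetric and skew parts separately, and in [5], exponential scaling is used in optimal control. These arguments need a margin of invertibility, and their constants deteriorate as the weight uses up the margin.

### 1.1 Contributions

We borrow the exponential weight from [3], but we do not estimate the norm of the conjugated inverse. We only use that its quadratic form is nonnegative. This needs no margin, so the weight can have exactly the rate of [4]. The nonnegativity follows from a single identity, and testing the form on two vectors bounds a whole block of the dual Hessian at once.

The proof of the decay consists of Lemma 1 and Theorem 1, and relies on no cited result. The rate itself is classical. Our contribution is the argument, which we have not seen elsewhere.

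The main result of [7], its Proposition 4, is recovered in Corollary 1, except for adjacent blocks when some local condition number is below 5. In that case the printed inequality can be false (Section 4), and Theorem 1 replaces it. Sections 3.2 and 3.3 derive the corresponding results on the banded approximation and the quasi-Newton method. All comparisons refer to the manuscript [7], and we make no claim about the statements in [8].

### 1.2 Notations

For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. We write $\|\cdot\|_p$ for the vector $p$-norm and the induced matrix norm, and $A_{ij}$ for block $(i,j)$ of $A$. We use the convention $0^0=1$.

## 2 Preliminaries

### 2.1 Problem formulation

Consider $M$ subsystems over a horizon $N$, and let $z_{k,i}$ collect the states and inputs of subsystem $k$ at time $i$. The problem studied in [7] is:

$$
\begin{aligned}
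\min_z\quad&\sum_{k=1}^M\sum_{i=0}^N \tfrac12 z_{k,i}^TH_{k,i}z_{k,i}+c_{k,i}^Tz_{k,i}\\
\text{s.t.}\quad&\textstyle\sum_{k=1}^M F_{k,i}z_{k,i}=e_i, && 0\le i\le N,\\
&C_{k,i}z_{k,i}+D_{k,i+1}z_{k,i+1}=\bar d_{k,i}, && 0\le i\le N-1,\\
&G_{k,i}z_{k,i}\le \bar f_{k,i}, && 0\le i\le N,
\end{aligned}\tag{1}
$$

where each $H_{k,i}$ is symmetric positive definite and $\bar d_{k,i}\in\mathbb R^{l_k}$.

Dropping the time index denotes stacking over time. Thus $H_k$, $F_k$ and $G_k$ are block diagonal, and the dynamics read $C_kz_k=\bar d_k$. Block column $i$ of $C_k$ contains $D_{k,i}$ in block row $i-1$, $C_{k,i}$ in block row $i$, and zeros elsewhere. Block rows outside $0,\dots,N-1$ are omitted.

Throughout, $C_k$ has full row rank, and some $z_k$ satisfies $C_kz_k=\bar d_k$ and $G_kz_k<\bar f_k$. These conditions are implicit in [7], where they are needed for the objects below to exist.

### 2.2 The relaxed dual function

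Fix a barrier parameter $\tau>0$ and let $s_k=\bar f_k-G_kz_k$. The relaxed dual function is:

$$
d(\lambda)=\lambda^Te-\sum_{k=1}^M\ \min_{C_kz_k=\bar d_k,\ s_k>0}\Big(\tfrac12z_k^TH_kz_k+c_k^Tz_k+\lambda^TF_kz_k-\tau\sum_t\log [s_k]_t\Big).\tag{2}
$$

Each subproblem is strongly convex and has a unique minimizer $z_k^*(\lambda)$, and $\nabla d=e-\sum_kF_kz_k^*$. At the minimizer, define:

$$
\Phi_k=H_k+\tau\,G_k^T\operatorname{diag}(s_k)^{-2}G_k,\qquad \Lambda_k=C_k\Phi_k^{-1}C_k^T.
$$

Both matrices are positive definite. Moreover, $\Phi_k$ is block diagonal with blocks $\Phi_{k,i}$, so $\Lambda_k$ is block tridiagonal.

By the implicit function theorem, $z_k^*$ and the multiplier $\mu_k^*$ of the dynamics are smooth in $\lambda$. Their Jacobians $z_k'$ and $\mu_k'$ satisfy:

$$
\Phi_kz_k'+C_k^T\mu_k'=-F_k^T,\qquad C_kz_k'=0.
$$

Hence $\mu_k'=-\Lambda_k^{-1}C_k\Phi_k^{-1}F_k^T$, and substitution gives the formula used in [7]:

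$$
W:=\nabla^2d(\lambda)=\sum_{k=1}^MF_k\big(\Phi_k^{-1}-\Phi_k^{-1}C_k^T\Lambda_k^{-1}C_k\Phi_k^{-1}\big)F_k^T.\tag{3}
$$

We partition $W$ by time into blocks $W_{ij}$, $0\le i,j\le N$.

## 3 Decay of the dual Hessian

### 3.1 The quasi-banded structure

In this section, we prove the main result. From here on, we assume the same bounds on the data as [7]:

**Assumption 1** *For all $k$, $i$ and $p\in\{1,\infty\}$:*

$$
\|C_{k,i}\|_p,\ \|D_{k,i}\|_p,\ \|F_{k,i}\|_p\le\gamma,\qquad\|\Phi_{k,i}^{-1}\|_p\le\gamma_k.
$$

The decay comes from the following inequality.

**Lemma 1** *Let $\Lambda$ be symmetric and block tridiagonal, with $aI\preceq\Lambda\preceq bI$ and $0<a\le b$. Set $q=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. Let $j$ and $m\ge0$ be integers, let the vector $f$ vanish in all blocks $r>j$, and let $g$ vanish in all blocks $r<j+m$. Then:*

$$
|g^T\Lambda^{-1}f|\le\frac{q^m}{1+q^{2m}}\big(f^T\Lambda^{-1}f+g^T\Lambda^{-1}g\big).\tag{4}
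$$

*Proof* We may assume $a<b$, since the case $a=b$ follows by letting $b\downarrow a$. Let $\nu(r)=\min\{\max\{r-j,0\},m\}$. Let $E$ and $J$ be the diagonal matrices that multiply block $r$ by $q^{\nu(r)}$ and $(-1)^{\nu(r)}$ respectively. Then $X=E\Lambda E^{-1}$ satisfies:

$$
X+X^T=\frac{2}{b-a}\big(b\Lambda-aJ\Lambda J\big).\tag{5}
$$

Indeed, a nonzero block $\Lambda_{rs}$ has $|\nu(r)-\nu(s)|\le1$. Both sides multiply it by $2$ if $\nu(r)=\nu(s)$, and by $q+q^{-1}=2(b+a)/(b-a)$ otherwise.

Since $b\Lambda\succeq abI\succeq aJ\Lambda J$, the identity shows that $y^TXy\ge0$ for all $y$. Taking $y=X^{-1}w$ gives $w^TX^{-1}w\ge0$ for all $w$. Now choose $w=f\pm g$. As $X^{-1}=E\Lambda^{-1}E^{-1}$, $Ef=f$ and $Eg=q^mg$, we obtain:

$$
0\le(f\pm q^mg)^T\Lambda^{-1}(f\pm q^{-m}g)=f^T\Lambda^{-1}f+g^T\Lambda^{-1}g\pm(q^m+q^{-m})\,g^T\Lambda^{-1}f.
$$

The two signs together give (4). □

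*Remark 1* We do not claim that inequality (4) is new. For $m=1$, it is a form of Wielandt's inequality, see [9]. For general $m$, it also follows by the method of [4], using a Chebyshev polynomial $1-x\pi(x)$ of degree $m$. That route needs the bounds on this polynomial inside and outside the spectral interval, the spectral theorem to transfer them to $\Lambda$, and the bandwidth of $\pi(\Lambda)$. The two-case check of (5) replaces all of these.

Let $a_k$ be the smallest eigenvalue and $\kappa_k$ the condition number of $\Lambda_k$, and define:

$$
q_k=\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1},\qquad
\eta(m)=\sum_{k=1}^M\frac{4l_k\gamma^4\gamma_k^2}{a_k}\,\frac{q_k^m}{1+q_k^{2m}}.
$$

As in [7], these quantities are evaluated at the given $\lambda$, $\tau$ and $N$.

**Theorem 1** *Under the conditions of Section 2.1 and Assumption 1, for $0\le j<i\le N$ and $p\in\{1,2,\infty\}$:*

$$
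\|W_{ij}\|_p\le\eta(i-j-1).\tag{6}
$$

*Proof* Let $\|u\|_\infty,\|v\|_\infty\le1$. Let $f_k$ be block column $j$ of $C_k\Phi_k^{-1}F_k^T$ applied to $v$, and let $g_k$ be block column $i$ applied to $u$. Since $F_k\Phi_k^{-1}F_k^T$ is block diagonal, (3) gives:

$$
u^TW_{ij}v=-\sum_{k=1}^Mg_k^T\Lambda_k^{-1}f_k.
$$

The vector $f_k$ is supported in blocks $j-1$ and $j$, and $g_k$ in blocks $i-1$ and $i$. Each has at most $2l_k$ nonzero entries, of magnitude at most $\gamma^2\gamma_k$ by Assumption 1. Hence $f_k^T\Lambda_k^{-1}f_k$ and $g_k^T\Lambda_k^{-1}g_k$ are at most $2l_k\gamma^4\gamma_k^2/a_k$. Lemma 1 with $m=i-j-1$ now gives $|u^TW_{ij}v|\le\eta(i-j-1)$.

This proves (6), because the unit balls of the $p$-norm and of its dual norm lie in the unit ball of the $\infty$-norm. □

It remains to compare constants. With $\omega_k=q_k^{1/3}$, Proposition 4 of [7] asserts that $\|W_{ij}\|_p\le B(i-j)$ for $p\in\{1,\infty\}$, where:

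$$
B(t)=\sum_{k=1}^M l_k\gamma^4\gamma_k^2\max\{a_k^{-1},1+\sqrt{\kappa_k}\}\,(1+\omega_k)^2\,\omega_k^{\,t-1+1/l_k}.\tag{7}
$$

Here we have written out its constants, using $2+\omega+\omega^{-1}=(1+\omega)^2/\omega$.

**Corollary 1** *The inequality $\eta(t-1)\le B(t)$ holds for all integers $t\ge2$. It also holds for $t=1$ if all $\kappa_k\ge5$. In these cases, $\|W_{ij}\|_p\le B(t)$ for $i-j=t$ and $p\in\{1,2,\infty\}$.*

*Proof* Compare the sums term by term, drop the index $k$, and set $m=t-1$. Since $\omega^{1/l}\ge\omega$, it suffices to show:

$$
\frac{4q^m}{1+q^{2m}}\le(1+\omega)^2\omega^{m+1}.
$$

For $m\ge1$, we have $4q^m=4\omega^{3m}\le4\omega\cdot\omega^{m+1}\le(1+\omega)^2\omega^{m+1}$. For $m=0$, the left side is $2$. If $\kappa\ge5$, then $q>0.38$ and $\omega>0.7$, so the right side exceeds $1.7^2\cdot0.7>2$. □

### 3.2 Truncation to a band

In this section, we bound the error made by discarding distant blocks. For $0\le h<N$, let $\widehat W$ be obtained from $W$ by setting all blocks with $|i-j|>h$ to zero. This is the clipped dual Hessian of [7], with band $\mathcal M=2h+1$.

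**Corollary 2** *Under the hypotheses of Theorem 1:*

$$
\|W-\widehat W\|_2\le\delta:=\min\Big\{(N-h)\,\eta(h),\ \sum_{k=1}^M\frac{8l_k\gamma^4\gamma_k^2}{a_k}\,\frac{q_k^h}{1-q_k}\Big\}.\tag{8}
$$

*If $\delta<\lambda_{\min}(W)$, then $\widehat W$ is positive definite.*

*Proof* The matrix $W-\widehat W$ is symmetric, so its 2-norm is its spectral radius, which is at most its $\infty$-norm. Each block row has at most $N-h$ nonzero blocks, and at most two at each distance $m+1>h$ from the diagonal. By Theorem 1 and $\|W_{ji}\|_\infty=\|W_{ij}\|_1$, a block at this distance has $\infty$-norm at most $\eta(m)\le\eta(h)$. The row sums are therefore bounded by both $(N-h)\eta(h)$ and $2\sum_{m\ge h}\eta(m)$, which gives (8). Finally, $\widehat W\succeq W-\delta I$. □

*Remark 2* If $h\ge1$, or if all $\kappa_k\ge5$, Corollary 1 gives $\delta\le(N-h)B(h+1)$. In these cases, we recover Lemmas 2 and 3 of [7] with their constants.

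### 3.3 The quasi-Newton step

For completeness, we also derive the convergence estimate of [7]. The argument is the standard one for inexact Hessians, as it is there, and we claim no novelty for it.

**Theorem 2** *Under the hypotheses of Theorem 1, let $\widehat W$ be nonsingular, and set:*

$$
\Delta\lambda=-\widehat W^{-1}\nabla d(\lambda),\qquad\overline W=\int_0^1\nabla^2d(\lambda+t\Delta\lambda)\,dt.
$$

*If $\|(\overline W-W)\widehat W^{-1}\|_2\le\theta\|\nabla d(\lambda)\|_2$, then:*

$$
\|\nabla d(\lambda+\Delta\lambda)\|_2\le\theta\|\nabla d(\lambda)\|_2^2+\varphi\|\nabla d(\lambda)\|_2,\tag{9}
$$

*where $\varphi=\|(W-\widehat W)\widehat W^{-1}\|_2\le\delta\|\widehat W^{-1}\|_2$. If $\nabla^2d$ is Lipschitz continuous with constant $L$, one can take $\theta=\frac L2\|\widehat W^{-1}\|_2^2$.*

*Proof* By the fundamental theorem of calculus:

$$
\nabla d(\lambda+\Delta\lambda)=\nabla d(\lambda)+\overline W\Delta\lambda=-\big[(\overline W-W)+(W-\widehat W)\big]\widehat W^{-1}\nabla d(\lambda).
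$$

Taking norms gives (9), and (8) gives the bound on $\varphi$. In the Lipschitz case, $\|\overline W-W\|_2\le\frac L2\|\Delta\lambda\|_2\le\frac L2\|\widehat W^{-1}\|_2\|\nabla d(\lambda)\|_2$. □

## 4 An example

We now show that the case $t=1$ of Corollary 1 needs a restriction. Let $M=N=1$ and drop the subsystem index. For $\varepsilon>0$, take $z_0,z_1\in\mathbb R^2$ and:

$$
H_0=I,\quad H_1=\operatorname{diag}(1,1+\varepsilon),\quad C_0=-I,\quad D_1=I,\quad F_0=F_1=I.
$$

Let $G=0$ and $\bar f>0$, and let the remaining data be zero. Then $\Phi=H$, and Assumption 1 holds with all constants equal to one. We have $\Lambda=I+H_1^{-1}$, and (3) gives:

$$
W_{10}=H_1^{-1}\Lambda^{-1}=\operatorname{diag}\Big(\frac12,\frac1{2+\varepsilon}\Big).
$$

Thus $\|W_{10}\|_p=1/2$ for every $\varepsilon$. As $\varepsilon\to0$, however, $\Lambda\to2I$, so $\omega\to0$ and $B(1)\to0$.

The bound printed in [7] therefore fails for small $\varepsilon$, as does the resulting truncation bound $(N-h)B(h+1)$ for $h=0$. The bound (6) remains valid, with $\eta(0)\to2$. Only the constant for adjacent blocks is affected, not the exponential decay.

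## 5 Conclusions

For the strongly convex problem (1), under the conditions of Section 2.1 and Assumption 1, the quasi-banded structure of the dual Hessian follows from the identity (5) and one evaluation of a quadratic form. The resulting decay factors are the cubes of those in [7]. The bound is uniform in $\lambda$, $\tau$ and $N$ whenever the constants in Assumption 1 are uniform and the spectra of the $\Lambda_k$ stay in a fixed compact subset of $(0,\infty)$.
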